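# Locally Universal Consistency Sets and LMI Lower Bounds for ARX Superstabilization under Error in Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper proves limits on semidefinite methods for superstabilizing an Autoregressive with Exogenous Input (ARX) model from data with $L_\infty$-bounded input and output noise. The plants have $n$ output lags and one input lag, and both noise bounds are positive. Near a generic plant, and with two parameters frozen, every basic closed semialgebraic set in the other $n-1$ parameters is exactly the consistency set of some data record. Two lower bounds follow for Linear Matrix Inequalities (LMIs) in the compensator coefficients, with auxiliary variables allowed and compensator orders at least $(n+3,2n+2)$. First, for $n\ge16$ there are records whose convex set of superstabilizing compensators has no LMI representation of any size. For $n\ge70$ there is an open set of such records. Second, for each $\beta<1/2$ there are records of length $O(n^2)$ on which an LMI with conservatism $\exp((\log n)^\beta)$ must have superpolynomial size. No complexity assumption is used.

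## 1 Introduction

Robust Data Driven Control seeks one controller that works for every plant able to explain a noisy record. Under process noise, this requirement often has an exact finite convex description. Examples are the linear programs for ARX superstabilization (Cheng et al., 2015) and the LMIs given by the matrix S-lemma (van Waarde et al., 2022).

In the Error in Variables (EIV) setting, the measured inputs and outputs are themselves corrupted. Bisoffi et al. (2024) give a necessary and sufficient LMI for quadratic state-feedback stabilization under an energy bound, without using the shift structure of the errors. Their LMI for instantaneous bounds is only sufficient. Miller et al. (2022) treat ARX models under $L_\infty$ bounds by two converging Sum of Squares (SOS) hierarchies, called Full and Alternatives. The second has Gram matrices whose size does not depend on the record length, and its first level performs well in their examples. Since the set of superstabilizing compensators is convex, one may hope to replace the hierarchies by a single exact LMI, or by a small LMI with bounded conservatism. This paper shows that neither is possible in general.

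The reason lies in the shape of the consistency set. With independent errors in each regressor, this set is polyhedral in each orthant (Cerone, 1993). The shift structure of a dynamic model produces curved boundaries (Veres and Norton, 1991), and outer approximations are developed in (Cerone et al., 2012; Casini et al., 2014). The closest universality result is that of Alefeld et al. (1998), who obtain semialgebraic sets as projections of solution sets of interval linear systems with dependent coefficients. There, the dependencies and the number of unknowns are adapted to the target set. Here the equations are one fixed recursion, no parameter is projected out, and only the record is chosen.

Convex semialgebraic sets without LMI representations were discovered by Scheiderer (2018). His local obstruction is used below, in an elementary form close to that of Fawzi (2021). The size bound is a reduction from a theorem of Lee et al. (2015). A recent preprint (arXiv:2612.42821) gives obstructions to LMI reformulation in model-based control, such as a hole in a set of robust gains. The compensator sets studied here are convex and are generated by data.

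Three results are proved, for plants with $n$ output lags and one input lag under positive noise bounds. The last two require compensator orders at least $(n+3,2n+2)$.

- Near a generic plant, with two parameters frozen, every basic closed semialgebraic set is a consistency set (Theorem 3.4).
- The superstabilizing compensators have no exact LMI representation for some records when $n\ge16$ (Theorem 4.2), and for an open set of records when $n\ge70$ (Theorem 4.3).
- In the worst case over records, LMIs of polynomial size cannot have conservatism $\exp((\log n)^\beta)$ for any $\beta<1/2$ (Theorem 5.2).

Section 2 fixes the setting and recalls a factorization property of LMIs. Section 3 builds records with prescribed consistency sets. Section 4 rules out exact LMIs, and Section 5 bounds the size of approximate ones. Section 6 gives a small example, and Section 7 closes with open questions.

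## 2 Preliminaries

### 2.1 Notation

The integers from $r$ to $s$ are written $r..s$. A polynomial in the lag operator $\lambda$ is identified with its coefficient vector, so that $\|FG\|_1\le\|F\|_1\|G\|_1$. A *cube* is a closed $L_\infty$ ball of positive radius, and distances between records are measured in $L_\infty$. A Basic Semialgebraic (BSA) set is the solution set of finitely many non-strict polynomial inequalities.

Three standard facts are used (Bochnak et al., 1998). A closed semialgebraic set is a finite union of BSA sets. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function on an open set is smooth on a dense open subset.

### 2.2 ARX Models

Let $n\ge2$. A plant is $\theta=(a_1,\dots,a_n,b)\in\mathbb R^{n+1}$, which is the case $(n_a,n_b)=(n,1)$ of (Miller et al., 2022). With $a_0=1$ and the shifted input $v_t=u_{t-1}$, its dynamics are

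$$\sum_{i=0}^n a_iy_{t-i}=b\,v_t .\tag{1}$$

A record $\mathcal D\in\mathbb R^{2T+n}$ of length $T$ consists of $\hat y_t$ for $t\in(1-n)..T$ and $\hat v_t$ for $t\in1..T$. The consistency set $\mathcal P(\mathcal D)$ contains the plants for which some $(y,v)$ satisfies (1) on $1..T$ with

$$\|y-\hat y\|_\infty\le\epsilon_y,\qquad \|v-\hat v\|_\infty\le\epsilon_u .$$

It is closed, because $(y,v)$ ranges over a compact set.

Call a plant *regular* if $b\,a_1\cdots a_n\neq0$ and

$$a_{i+h}\,a_j\ne a_i\,a_{j+h}\quad\text{whenever } i\ne j,\ h\neq0,\text{ and all four indices lie in }0..n.\tag{2}$$

The regular plants form the complement of a proper algebraic set. The following are assumed throughout.

- **A1** The bounds $\epsilon_u,\epsilon_y$ are positive. Their minimum is $\epsilon$ and their maximum is $\bar\epsilon$.
- **A2** The nominal plant $\theta^0$ is regular, and $\Omega$ is a cube of regular plants centered at $\theta^0$.

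### 2.3 Superstability

Put $A=\sum_{i=1}^na_i\lambda^i$. A compensator $\tilde B/(1+\tilde A)$ is identified with the pair $C=(\tilde A,\tilde B)$. These polynomials have no constant term and have degrees at most $(\tilde n_a,\tilde n_b)$.

- **A3** The compensator orders satisfy $\tilde n_a\ge n+3$ and $\tilde n_b\ge2n+2$.

The closed-loop coefficients are

$$a^{cl}(\theta,C)=(1+A)(1+\tilde A)+b\lambda\tilde B-1,$$

and the loop is superstable when $\|a^{cl}\|_1<1$ (Polyak and Halpern, 2001). For nonempty compact $\mathcal P$, define

$$\gamma(C)=\max_{\theta\in\mathcal P}\|a^{cl}(\theta,C)\|_1,\qquad \mathcal K=\{C:\gamma(C)<1\}.$$

The function $\gamma$ is convex, so the set $\mathcal K$ of superstabilizing compensators is open and convex. If $\mathcal K$ is nonempty, its closure is $\{\gamma\le1\}$.

### 2.4 LMI Representations

A set $E$ has an *LMI representation of size $s$* if

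$$E=\{e:\ \exists w,\ (e,w)\in\mathcal L,\ M(e,w)\succeq0\},$$

where $\mathcal L$ is an affine space and $M$ is an affine map into the symmetric $s\times s$ matrices. Both may depend on the record in any way. Representability is preserved by affine preimages, closures and conic hulls (see Scheiderer, 2018).

At a fixed degree, the compensators for which the Full or Alternatives program certifies some $\gamma<1$ form an LMI-representable subset of $\mathcal K$. The strict inequality costs one $2\times2$ block.

The next lemma is known in substance (Gouveia et al., 2013; Scheiderer, 2018; Fawzi, 2021).

**Lemma 2.1.** *Let $E\ne\emptyset$ have an LMI representation of size $s$, and let $(f_z)_{z\in Z}$ be affine functions that are nonnegative on $E$. There is a space $U$ of real functions on $Z$, of dimension at most $(s+1)^2$, such that $z\mapsto f_z(e)$ is a sum of squares from $U$ for every $e\in\overline E$. If the family is semialgebraic, $U$ can be taken to consist of semialgebraic functions.*

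*Proof.* Replace $\mathcal L$ by the affine hull of the feasible pairs $(e,w)$. The kernel of $M$ at a relative interior point lies in its kernel at every feasible point. After this common kernel is removed, the LMI is strictly feasible. Semidefinite duality then gives $\Lambda_z\succeq0$ of size $s+1$ with

$$f_z(e)=\langle\Lambda_z,M(e,w)\oplus1\rangle=\big\|(M(e,w)\oplus1)^{1/2}\Lambda_z^{1/2}\big\|_F^2$$

for all feasible $(e,w)$. In the semialgebraic case, select $\Lambda_z$ semialgebraically. Let $U$ be spanned by the entries of $z\mapsto\Lambda_z^{1/2}$. This proves the claim for $e\in E$.

Choose a basis $(u_i)$ of $U$ and points $(z_j)$ with $u_i(z_j)=\delta_{ij}$. In this basis, a Gram matrix of $z\mapsto f_z(e)$ has diagonal $(f_{z_i}(e))_i$. These positive semidefinite matrices stay bounded along a convergent sequence in $E$. A convergent subsequence extends the claim to $\overline E$. ∎

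## 3 Universal Consistency Sets

This section turns polynomial inequalities into pieces of a record.

### 3.1 Blocks

A *block* is a pair $(\hat y,\hat v)$ on an integer interval $I$. A plant with parameters $\theta$ can fit a block in two senses.

- It *weakly fits* if some $(y,v)$ on $I$ respects the noise bounds and satisfies (1) at each $t$ with $(t-n)..t\subseteq I$.
- It *strongly fits* if $b\neq0$ and some solution of (1) on all of $\mathbb Z$ respects the noise bounds on $I$, with $y$ zero outside $I$ and on the first $n$ and last $n$ times of $I$.

In a strong fit, $v$ also vanishes outside $I$. Form a record by concatenating blocks and discarding the first $n$ input samples. Adding solutions gives the first implication below, and restricting a solution gives the second:

$$\theta\text{ strongly fits every block}\ \Longrightarrow\ \theta\in\mathcal P\ \Longrightarrow\ \theta\text{ weakly fits every block}.\tag{3}$$

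### 3.2 Impulse Block

The first block confines $\mathcal P$ to $\Omega$. Take $I=(-n)..n'$ with any $n'\ge n$. Set $\hat y_0=M$ and $\hat v_t=Ma^0_t/b^0$ for $t\in0..n$, and let all other samples be zero.

**Lemma 3.1.** *For each sufficiently large $M$ there is a cube $\Omega'\subseteq\Omega$ centered at $\theta^0$ with the following property. For any block within $\epsilon/2$ of the impulse block, every weakly fitting plant lies in $\Omega$, and every plant in $\Omega'$ strongly fits.*

*Proof.* Admissible signals lie within $2\bar\epsilon$ of the unperturbed block. Equation (1) therefore gives

$$|a_t-b\,a_t^0/b^0|\le\eta:=2\bar\epsilon(1+\|\theta\|_1)/M,\qquad t\in0..n.$$

The case $t=0$ reads $|1-b/b^0|\le\eta$. Hence $|a_t-a_t^0|\le\eta(1+|a_t^0|)$. With $H=n+\|\theta^0\|_1$ and $\Delta=\|\theta-\theta^0\|_1$, summation gives

$$\Delta\le\eta H\le2\bar\epsilon H(H+\Delta)/M.$$

Thus $\Delta\le4\bar\epsilon H^2/M$ once $M\ge4\bar\epsilon H$, and $\theta\in\Omega$ for large $M$.

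Conversely, let $y$ be the impulse of height $M$ at time $0$, and let $v_t=Ma_t/b$ on $0..n$ and zero elsewhere. For $\theta$ near $\theta^0$, this solution lies within $\epsilon/2$ of the unperturbed block. ∎

### 3.3 Chain Blocks

A chain block selects a few equations of (1) and leaves one free output sample between each consecutive pair. Eliminating these samples multiplies plant coefficients together.

A *chain* is a list of $R\ge0$ links $(i_l,j_l)$ with $0\le i_l<j_l\le n$, in which every odd-numbered link is $(0,n)$. Starting from $t_0=0$ and $\mu_0=1$, define for $l\in1..R$

$$t_l=t_{l-1}+j_l-i_l,\qquad s_l=t_{l-1}-i_l=t_l-j_l,\qquad \mu_l=-\mu_{l-1}\frac{a_{i_l}}{a_{j_l}}.\tag{4}$$

Equation (1) at time $t_l$ involves the outputs in the window $W_l=(t_l-n)..t_l$. One of any two consecutive links is $(0,n)$, so $t_{l+1}-t_{l-1}>n$. Each time therefore lies in at most two windows, and these are consecutive. In particular, the link time $s_l$ lies in $W_{l-1}$ and $W_l$ only.

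Multiply the equation at $t_l$ by $\mu_l$ and sum over $l\in0..R$. For $\theta\in\Omega$, the resulting coefficients are as follows.

- The input $v_{t_l}$ has coefficient $-b\mu_l\neq0$.
- An output $y_s$ lying only in $W_l$ has coefficient $\mu_la_{t_l-s}\ne0$.
- An output $y_{s_l-h}$ lying in $W_{l-1}\cap W_l$ has coefficient $\mu_{l-1}(a_{i_l+h}a_{j_l}-a_{i_l}a_{j_l+h})/a_{j_l}$. By (2), it vanishes exactly when $h=0$.

Write $w=(y,v)$. Let $Z$ index the inputs $v_{t_l}$ and the outputs in the windows other than the $y_{s_l}$. The sum reads

$$\sum_{e\in Z}c_e(\theta)\,w_e=0.\tag{5}$$

Each $c_e$ is continuous and nonzero on $\Omega$, so it has a constant sign $\sigma_e$ there.

Let $\epsilon_e$ be the noise bound of sample $e$. The *skeleton* is the block on $(-2n)..(t_R+n)$ with value $\sigma_e\epsilon_e$ at each $e\in Z$ and zero elsewhere. A *chain block* is the skeleton plus an offset vector $\pi$.

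**Lemma 3.2.** *For each chain there is $\delta>0$ such that, for $\|\pi\|_\infty<\delta$ and $\theta\in\Omega$, weak fit and strong fit are both equivalent to*

$$g(\theta):=-\sum_{e\in Z}c_e(\theta)\pi_e\ge0 .$$

*Proof.* For $e\in Z$, the noise bound is equivalent to

$$0\le\sigma_e(w_e-\pi_e)\le2\epsilon_e .\tag{6}$$

A weak fit satisfies (5), so $g=\sum_{e\in Z}c_e(w_e-\pi_e)\ge0$.

Now suppose $g(\theta)\ge0$. Let $e_0$ index $v_{t_0}$. Set $w_e=\pi_e$ on $Z\setminus\{e_0\}$, and set $y=0$ outside the windows. For $l\ge1$, the equation at $t_l$ contains $y_{s_l}$ with coefficient $a_{j_l}\neq0$. The only other link sample it can contain is $y_{s_{l+1}}$. The equations at $t_R,\dots,t_1$ therefore determine $y_{s_R},\dots,y_{s_1}$ in turn. Define all remaining inputs by (1).

This solution has the support required for a strong fit. It satisfies $\|w\|_\infty\le\kappa\|\pi\|_\infty$, with $\kappa$ uniform over the compact set $\Omega$. Take $\delta=\epsilon/(\kappa+1)$. The noise bounds outside $Z$ then hold, as do the upper bounds in (6). The lower bounds in (6) hold with equality for $e\neq e_0$. Finally, (5) gives $c_{e_0}(w_{e_0}-\pi_{e_0})=g\ge0$, which is the lower bound at $e_0$. ∎

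**Lemma 3.3.** *Each of the following functions is, for some $\tau>0$, the function $g$ of a chain block with $\|\pi\|_\infty<\delta$.*

1. *The function $\tau f$, for any affine function $f$ of $\theta$. No links are needed.*
2. *A function $\tau|b|\,G(a)$, where $G$ is a Laurent polynomial whose restriction to $a_n=a_n^0$ is any prescribed $f\in\mathbb R[a_1,\dots,a_{n-1}]$. If $f$ has degree at most $D$ and at most $Q$ monomials, then $4DQ$ links suffice.*

*Proof.* For $R=0$ the coefficients $c_e$ are $1,a_1,\dots,a_n,-b$. This proves part 1 after scaling $\pi$.

Let $i\in1..(n-1)$. By (4), appending the links $(0,n),(i,n)$ multiplies $\mu$ by $a_i/a_n^2$. Appending $(0,n),(0,i)$ multiplies it by $1/(a_ia_n)$. For each monomial of $f$, build the monomial by moves of the first kind and then undo it by moves of the second kind.

On $a_n=a_n^0$, every monomial of $f$ is now a constant multiple of some $\mu_l$. So some combination $G=\sum_l\alpha_l\mu_l$ restricts to $f$. Give $v_{t_l}$ the offset $\tau\,\mathrm{sign}(b^0)\alpha_l$, let the other offsets be zero, and take $\tau$ small. ∎

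### 3.4 Universality

**Theorem 3.4.** *Assume A1 and A2. There is a cube $\Omega'$ centered at $\theta^0$ such that, for every BSA set $S=\{f_1\ge0,\dots,f_k\ge0\}\subset\mathbb R^{n-1}$ with $S\times\{(a_n^0,b^0)\}\subseteq\Omega'$, some record satisfies*

$$\mathcal P(\mathcal D)=S\times\{(a_n^0,b^0)\}.$$

*If $f_j$ has degree at most $D_j\ge1$ and at most $Q_j\ge1$ monomials, then $T=O(n\sum_jD_jQ_j)$ with an absolute constant.*

*Proof.* Take $\Omega'$ from Lemma 3.1. Concatenate the impulse block, one chain block for each $f_j$, and four chain blocks for the affine functions $\pm(a_n-a_n^0)$ and $\pm(b-b^0)$.

By (3) and Lemma 3.1, a consistent plant lies in $\Omega$. Lemmas 3.2 and 3.3 then force $a_n=a_n^0$, $b=b^0$ and all $f_j\ge0$. Conversely, each point of the target set lies in $\Omega'$ and strongly fits every block. A chain with $R$ links occupies at most $(R+4)n$ times, which gives the length bound. ∎

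**Remark 1.** After scaling and translation, every compact BSA subset of the plane is thus a consistency set of third-order plants. The amplitude $M$ can be arbitrarily large relative to the noise, at the price of a smaller $\Omega'$.

**Remark 2.** Universality in all $n+1$ parameters is false. For fixed $a$ and $b>0$, the constraints are linear in the variables $(y,bv,b)$. The consistent positive values of $b$ therefore form an interval.

## 4 Exact LMIs

This section transfers the geometry of $\mathcal P$ to the compensator set $\mathcal K$.

### 4.1 Closed-Loop Norms

For a polynomial $F=\sum_jF_j\lambda^j$, put $\chi(F)=\sum_{j\ge1}\chi_jF_j$, where $\chi_{n+2}=-1$ and all other $\chi_j$ equal $1$. Then $\chi(F)\le\|F\|_1$.

**Lemma 4.1.** *Under A2 and A3, there is an affine map $\varphi\mapsto C_\varphi$ from affine functions on $\mathbb R^{n+1}$ to compensators such that*

$$\chi(a^{cl}(\theta,C_\varphi))=\varphi(\theta)\quad\text{for all }\theta.\tag{7}$$

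*There are also a cube $\Omega_1$ centered at $\theta^0$ and a neighborhood $\mathcal V$ of the constant function $1$ such that*

$$\|a^{cl}(\theta,C_\varphi)\|_1=\varphi(\theta)\quad\text{for }\theta\in\Omega_1,\ \varphi\in\mathcal V.\tag{8}$$

*Proof.* Write $\varphi=\varphi_0+\sum_{i=1}^n\varphi_i(a_i-a_i^0)+\varphi_b(b-b^0)$, and put

$$\Gamma=\frac{\varphi_0}{2n+3}\sum_{j=1}^{2n+3}\chi_j\lambda^j .$$

Define $N=1+\tilde A$, of degree at most $n+3$, by

$$N_1=\Gamma_1-a_1^0,\qquad N_{n+2-i}=-\frac{\varphi_i}2\quad(i\in1..n),\qquad N_{n+2}=\frac{b^0\varphi_b+\sum_{i=1}^na_i^0\varphi_i-\varphi_0-1}{2},$$

with $N_{n+3}$ chosen so that $N(1)=0$. Define $\tilde B$ by

$$b^0\lambda\tilde B=1+\Gamma-(1+A^0)N.$$

The right side is divisible by $\lambda^2$ and has degree at most $2n+3$, so the compensator is admissible. Its closed loop is

$$a^{cl}=\Gamma+\sum_{i=1}^n(a_i-a_i^0)\lambda^iN+(b-b^0)\lambda\tilde B .$$

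Here $\chi(\Gamma)=\varphi_0$ and $\chi(\lambda^iN)=N(1)-2N_{n+2-i}=\varphi_i$. Since $\chi(N)=-1-2N_{n+2}$,

$$b^0\chi(\lambda\tilde B)=\varphi_0+1+2N_{n+2}-\sum_{i=1}^na_i^0\varphi_i=b^0\varphi_b.$$

This proves (7).

The polynomial $a^{cl}$ is supported on degrees $1..(2n+3)$. At $(\theta,\varphi)=(\theta^0,1)$, its coefficient of degree $j$ has the strict sign $\chi_j$. These signs persist nearby, which gives (8). ∎

From now on $\Omega$ is taken inside $\Omega_1$.

### 4.2 Convex Slices

**Theorem 4.2.** *Assume A1–A3. Let $E\subset\mathbb R^k$ be compact, convex and semialgebraic with nonempty interior, and let $n\ge k+2$. There are a record with nonempty compact $\mathcal P$ and an injective affine map $\iota$ such that*

$$\iota^{-1}(\mathcal K)=\operatorname{int}E.$$

*In particular, for every $n\ge16$ there is a record for which $\mathcal K$ has no LMI representation.*

*Proof.* Translate $E$ so that $0\in\operatorname{int}E$. Its polar $E^\circ$ is compact and semialgebraic, so it is a union of BSA sets $S_1,\dots,S_m$. The compact set $S=\bigcup_jS_j\times\{j\}\subset\mathbb R^{k+1}$ is BSA. Indeed, it is defined by $\prod_j(z-j)=0$ and the inequalities $L_j(z)f(x)\ge0$. Here $L_j$ is the Lagrange polynomial of the node $j$, and $f$ runs over the polynomials defining $S_j$.

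For small $r>0$, Theorem 3.4 gives a record with

$$\mathcal P=\{\theta^0+r(x,z,0,\dots,0):(x,z)\in S\}.$$

Regard $x$ as an affine function of $\theta$. Put $\varphi_e=1-\tau(1-\langle e,x\rangle)$ and $\iota(e)=C_{\varphi_e}$. This map is injective by (7). Choose $\tau>0$ so small that $\varphi_e\in\mathcal V$ for all $e\in2E$. By (8),

$$\gamma(\iota(e))=1-\tau\Big(1-\max_{x\in E^\circ}\langle e,x\rangle\Big),\qquad e\in2E.$$

On $2E$, this is below $1$ exactly when $e\in\operatorname{int}E$. Convexity of $\gamma\circ\iota$ gives $\gamma\circ\iota>1$ outside $2E$.

The cone of $5\times5$ copositive matrices has no LMI representation (Bodirsky et al., 2022). Let $E$ be a compact base of this cone, so $k=14$. A representation of $\mathcal K$ would give one of $\operatorname{int}E$, then of $E$, and then of the cone. ∎

### 4.3 An Open Set of Records

The records of Theorem 4.2 enforce equalities, which a perturbation can destroy. The next theorem shows that the obstruction does not depend on this degeneracy.

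**Theorem 4.3.** *Assume A1–A3 and $n\ge70$. For every sufficiently large $T$, there are a record $\mathcal D^0$ consistent with $\theta^0$ and an open neighborhood $\mathcal O\subset\mathbb R^{2T+n}$ of $\mathcal D^0$ with the following property. For all $\mathcal D\in\mathcal O$, the set $\mathcal P(\mathcal D)$ is compact with nonempty interior, $\mathcal K$ is nonempty, and no set between $\mathcal K$ and $\overline{\mathcal K}$ has an LMI representation.*

*Proof.* **Step 1: the record.** Put $x=\theta-\theta^0$ and $z=(x_1,\dots,x_4)$. Plants and sets of plants are written in the coordinates $x$.

By Hilbert's theorem, some nonnegative quartic form in four variables is not SOS. The SOS cone is closed, so adding a small multiple of $\|z\|_2^4$ gives a positive definite quartic form $q$ that is not SOS. The monomials in $z$ of degrees $2$, $3$ and $4$ span a space of dimension $10+20+35=65$. Choose a basis $p_5,\dots,p_{69}$ of this space whose sum is $q$, and put $p_j=0$ for $j\in70..(n+1)$.

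Let $\mathcal D^0$ consist of the impulse block and one chain block for each function $x_j-p_j(z)$, $j\in5..(n+1)$. Use part 2 of Lemma 3.3 for $j\le n-1$, and part 1 for $j=n,n+1$. Choose $n'$ in the impulse block to reach length $T$.

For $\mathcal D$ near $\mathcal D^0$, let $G_j(x,\mathcal D)$ be the function $g$ of block $j$ divided by its positive factor $\tau|b|$ or $\tau$. These functions are rational and have no poles for $x\in\Omega$. Lemmas 3.1 and 3.2 cover perturbed blocks, so

$$\{x\in\Omega':G(x,\mathcal D)\ge0\}\ \subseteq\ \mathcal P(\mathcal D)\ \subseteq\ X(\mathcal D):=\{x\in\Omega:G(x,\mathcal D)\ge0\}.\tag{9}$$

At the nominal record,

$$G_j(x,\mathcal D^0)=x_j-p_j(z)+x_nk_j(x),$$

where the $k_j$ are smooth and $k_n=k_{n+1}=0$. In particular, $x=0$ is consistent with $\mathcal D^0$.

Choose $\kappa\ge\max_\Omega\sum_jk_j$, and define the linear function $f^0=\sum_{j\ge5}x_j+\kappa x_n$. At $\mathcal D^0$,

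$$f^0=q(z)+\sum_jG_j+\Big(\kappa-\sum_jk_j\Big)G_n .\tag{10}$$

Hence $f^0>0$ on $X(\mathcal D^0)\setminus\{0\}$.

**Step 2: local coordinates.** The map $x\mapsto(z,G(x,\mathcal D))$ has an invertible derivative at $(0,\mathcal D^0)$. By the inverse function theorem with parameters, it has a local inverse $\Psi_{\mathcal D}(z,w)$ that is semialgebraic and jointly smooth in $(z,w,\mathcal D)$. Also $\Psi_{\mathcal D^0}(z,0)=(z,p(z))$.

By (10), $f^0(\Psi_{\mathcal D^0}(z,0))=q(z)$, and each $w$-derivative of $f^0\circ\Psi_{\mathcal D^0}$ is at least $1$ at the origin. Fix a small cube $B$ about the origin on which these derivatives are at least $1/2$ and $\Psi_{\mathcal D^0}$ maps into the interior of $\Omega'$. There is an open neighborhood $V$ of $x=0$ such that

$$V\subseteq\Psi_{\mathcal D}(B)\subseteq\Omega'$$

for all $\mathcal D$ near $\mathcal D^0$. By (9), $\mathcal P(\mathcal D)$ is compact and contains $\Psi_{\mathcal D}(B\cap\{w\ge0\})$, so it has nonempty interior. By (8), $C_\varphi\in\mathcal K$ when $\varphi$ is a constant slightly below $1$.

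**Step 3: supporting functions.** For an affine function $f$, let $J_{\zeta,\mathcal D}f$ be the Taylor polynomial of order four at $h=0$ of

$$h\mapsto f(\Psi_{\mathcal D}(\zeta+h,0)).$$

At $(\zeta,\mathcal D)=(0,\mathcal D^0)$, this linear map sends $1,x_1,\dots,x_{69}$ to a basis of the polynomials of degree at most four, and it sends $f^0$ to $q$. For nearby $(\zeta,\mathcal D)$ there are therefore affine functions $f_{\zeta,\mathcal D}$, depending continuously on $(\zeta,\mathcal D)$, with

$$f_{0,\mathcal D^0}=f^0,\qquad J_{\zeta,\mathcal D}f_{\zeta,\mathcal D}=q.\tag{11}$$

We claim that $f_{\zeta,\mathcal D}\ge0$ on $X(\mathcal D)$ when $(\zeta,\mathcal D)$ is close enough to $(0,\mathcal D^0)$.

Consider first $X(\mathcal D)\setminus V$. If the claim failed there along a sequence $(\zeta,\mathcal D)\to(0,\mathcal D^0)$, compactness would give a point of $X(\mathcal D^0)\setminus V$ with $f^0\le0$. This contradicts Step 1.

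A point of $X(\mathcal D)\cap V$ equals $\Psi_{\mathcal D}(z,w)$ with $(z,w)\in B$ and $w\ge0$. As $(\zeta,\mathcal D)\to(0,\mathcal D^0)$, the function $F=f_{\zeta,\mathcal D}\circ\Psi_{\mathcal D}$ tends to $f^0\circ\Psi_{\mathcal D^0}$ in $C^5(B)$. Its $w$-derivatives are eventually positive on $B$. The fifth derivatives of $F(\cdot,0)$ tend uniformly to those of $q$, which are zero. Taylor's theorem and (11) give

$$F(z,w)\ge F(z,0)\ge q(z-\zeta)-o(1)\|z-\zeta\|_2^5 ,$$

with $o(1)$ uniform on $B$. The right side is eventually nonnegative, because $q$ is positive definite and $B$ is bounded. This proves the claim.

Fix an open ball $Z_0\subset\mathbb R^4$ about $0$ with $Z_0\times\{0\}\subset B$, and an open set $\mathcal O\ni\mathcal D^0$, such that all of the above holds on $Z_0\times\mathcal O$.

**Step 4: the obstruction.** Let $\mathcal D\in\mathcal O$. Suppose that a set $E$ with $\mathcal K\subseteq E\subseteq\overline{\mathcal K}$ has an LMI representation. Each plant $\Psi_{\mathcal D}(z,0)$ with $z\in Z_0$ is consistent, so the affine functions

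$$C\mapsto1-\chi\big(a^{cl}(\Psi_{\mathcal D}(z,0),C)\big)$$

are nonnegative on $E$. Lemma 2.1 supplies a finite-dimensional space $U$ of semialgebraic functions on $Z_0$. Choose $\zeta\in Z_0$ near which all of them are smooth.

Take $\tau>0$ so small that $\varphi=1-\tau f_{\zeta,\mathcal D}\in\mathcal V$. By (8), (9) and Step 3, $\gamma(C_\varphi)\le1$, so $C_\varphi\in\overline E$. Lemma 2.1, (7) and (11) now give $u_i\in U$ with

$$\sum_iu_i(\zeta+h)^2=\tau q(h)+O(\|h\|_2^5).$$

Each $u_i(\zeta+h)$ is smooth and is $O(\|h\|_2^2)$, so it is a quadratic form plus higher-order terms. Comparing terms of degree four shows that $q$ is SOS, a contradiction. ∎

**Remark 3.** Let $\theta^0$ be the true plant in Theorem 4.3. Draw the inputs and initial outputs from a law of full support, and add independent uniform noise within the bounds. The record $\mathcal D^0$ lies in the support of the resulting law. Hence, with positive probability, the experiment admits no exact LMI.

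**Remark 4.** On the records without an exact LMI, every level of the Full and Alternatives hierarchies misses a nonempty open set of superstabilizing compensators. Otherwise the certified set would be a dense convex subset of the open convex set $\mathcal K$, and would equal $\mathcal K$.

## 5 Computational Complexity

This section allows the LMI to be conservative. For $\rho\ge1$, a set $E$ of compensators is a *$\rho$-approximation* if

$$\{\gamma\le1/\rho\}\subseteq E\subseteq\{\gamma\le1\}.$$

### 5.1 Reduction

A MAX 3-SAT instance on $\nu$ variables is identified with the function $\mathcal I:\{0,1\}^\nu\to[0,1]$ giving the fraction of satisfied clauses. Let $\Xi(\nu)$ be the least dimension of a space $U$ of functions on $\{0,1\}^\nu$ such that $0.95-\mathcal I$ is a sum of squares from $U$ whenever $\max\mathcal I\le0.9$.

Theorem 1.5 of (Lee et al., 2015), applied at the threshold $0.9>7/8$, provides $\alpha>0$ with the following property. For each $U$ of dimension at most $\nu^{\alpha\log\nu/\log\log\nu}$, some instance has $\max\mathcal I\le0.9$, while $c-\mathcal I$ is not a sum of squares from $U$ for any $c<1$. Thus, for large $\nu$,

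$$\Xi(\nu)\ge\nu^{\alpha\log\nu/\log\log\nu}.\tag{12}$$

The closed-loop norm contains a convolution of plant and compensator, whereas $\mathcal I$ is an inner product of clause weights and clause values. The reduction connects the two by giving each term its own frequency.

**Proposition 5.1.** *Assume A1–A3. Let $\nu\ge3$, let $\ell\ge2$ be even, and let $n\ge48(2\nu)^{12\ell}$. There is a record of length $O(n^2)$, with $\mathcal P$ nonempty and compact, for which the following holds. If $1\le\rho\le\frac13(19/18)^\ell$ and a $\rho$-approximation has an LMI representation of size $s$, then*

$$(s+1)^2+2n\ge\Xi(\nu).$$

*Proof.* **Step 1: features.** Let $z_1,\dots,z_m:\{0,1\}^\nu\to\{0,1\}$ list the coordinates $\xi_1,\dots,\xi_\nu$ and the products of all ordered $\ell$-tuples of clause indicators. Then $8^\ell\le m\le(2\nu)^{3\ell}$. For each instance there is a probability vector $J$ with

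$$\mathcal I^\ell=\sum_jJ_jz_j.$$

**Step 2: frequencies.** Put $p=2m+1$ and $L=8m^2$, so that $2Lpm\le48m^4\le n$. For $i\in1..m$, define

$$P_i=\sum_{t=0}^{p-1}\cos(2\pi it/p)\lambda^t,\qquad \Sigma=\sum_{l=0}^{L-1}\lambda^{pl},\qquad F_i=P_i\Sigma,\qquad h_i=\|F_i^2\|_1.$$

Let $\omega=\exp(2\pi\sqrt{-1}/p)$. The polynomial $P_i$ equals $p/2$ at $\omega^{\pm i}$ and vanishes at the other $p$-th roots of unity. In particular, $h_i\ge|F_i(\omega^i)|^2=(Lp/2)^2$.

For $i\ne j$, it follows that $P_iP_j=(\lambda^p-1)Y$ with $\deg Y<p$. Then $2\|Y\|_1=\|P_iP_j\|_1\le p^2$. Since $F_iF_j=Y(\lambda^{pL}-1)\Sigma$,

$$\|F_iF_j\|_1\le p^2L\le4h_j/L\qquad(i\ne j).\tag{13}$$

**Step 3: plants.** Put $d_i=1+2Lp(i-1)$. For $\xi\in\{0,1\}^\nu$, let $\theta_\xi$ have $b=b^0$ and

$$A=A^0+r\sum_{i=1}^mz_i(\xi)\lambda^{d_i}F_i .$$

The summands have disjoint supports and degrees below $n$. Choose $r>0$ so small that all these plants lie in $\Omega'$ and $rmLp(1+|a_1^0|)\le8/L$.

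The constant term of $F_i$ is $1$, so $z_i=(a_{d_i}-a^0_{d_i})/r$. The set of these plants is therefore defined, in the variables $a_1,\dots,a_{n-1}$, by the following equations:

- at most $n$ affine equations, each with at most three monomials, giving the other coefficients in terms of the $a_{d_i}$;
- the $\nu$ equations $\xi_i^2=\xi_i$;
- at most $m$ equations giving the product features as multilinear polynomials in at most $3\ell$ of the $\xi_i$.

Each equation of the last kind has degree at most $3\ell$ and at most $8^\ell+1$ monomials. Thus $\sum_jD_jQ_j=O(n+m\ell8^\ell)=O(n)$. Theorem 3.4 gives a record of length $O(n^2)$ with $\mathcal P=\{\theta_\xi:\xi\in\{0,1\}^\nu\}$.

**Step 4: compensators.** Let $W=0.95^{-\ell}$, and define $C_j$ by

$$1+\tilde A=1-a_1^0\lambda+\frac{2W}{rh_j}\lambda^2F_j,\qquad b^0\lambda\tilde B=1-(1+A^0)(1+\tilde A).$$

The last polynomial is divisible by $\lambda^2$, and $\deg\tilde A\le n$, so $C_j$ is admissible under A3. Its closed loop with $\theta_\xi$ is $(A-A^0)(1+\tilde A)$.

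The polynomials $H_j=\lambda^{d_j+2}F_j^2/h_j$ have unit norm and disjoint supports. By (13) and the choice of $r$,

$$\big\|a^{cl}(\theta_\xi,C_j)-2Wz_j(\xi)H_j\big\|_1\le\frac{8W(m-1)}L+\frac8L\le\frac Wm\le1.\tag{14}$$

For an instance with $\max\mathcal I\le0.9$, let $C_{\mathcal I}=\sum_jJ_jC_j$. Since $a^{cl}$ is affine in $C$ and $1/m\le0.9^\ell$,

$$\gamma(C_{\mathcal I})\le2W(0.9)^\ell+W/m\le3(18/19)^\ell\le1/\rho .$$

So every $\rho$-approximation $E$ contains all these $C_{\mathcal I}$. It is nonempty, because the instance containing every clause has constant value $7/8$.

**Step 5: sums of squares.** Choose a linear functional $\chi'$ with coefficients $\pm1$ such that $\chi'(H_j)=1$ for all $j$. Put $\kappa_j(\xi)=\chi'(a^{cl}(\theta_\xi,C_j))$.

The affine functions $C\mapsto1-\chi'(a^{cl}(\theta_\xi,C))$ are nonnegative on $E$. By Lemma 2.1, there is one space of dimension at most $(s+1)^2$ from which $1-\sum_jJ_j\kappa_j$ is a sum of squares for every instance above.

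With $t=\mathcal I/0.95$, we have $t^\ell=W\sum_jJ_jz_j$, and hence

$$2\ell(1-t)=\Big(1-\sum_jJ_j\kappa_j\Big)+\sum_jJ_j(\kappa_j-2Wz_j+1)+2(t^\ell-\ell t+\ell-1).$$

By (14), the $m$ functions $\kappa_j-2Wz_j+1$ are nonnegative. They do not depend on the instance, and we add their square roots to the space.

The last bracket is a nonnegative polynomial in $t\in\mathbb R$, because $\ell$ is even. It is therefore a sum of squares of polynomials of degree at most $\ell/2$ in $t$, and so of degree at most $3\ell/2$ in $\xi$. We add all polynomials of that degree in $\xi$ as well.

The dimension has grown by at most $m+(\nu+1)^{3\ell/2}\le2n$, and the enlarged space has the property that defines $\Xi(\nu)$. ∎

### 5.2 Size Bound

**Theorem 5.2.** *Fix $0\le\beta<1/2$ and $c_0>0$. There is $c>0$ such that the following holds for all large $n$ under A1–A3. For some record of length $O(n^2)$ with nonempty compact $\mathcal P$, every LMI representation of a $\rho$-approximation with $\rho=\exp(c_0(\log n)^\beta)$ has size at least*

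$$\exp\!\Big(c\,\frac{(\log n)^{2-2\beta}}{\log\log n}\Big).$$

*Proof.* Let $\ell$ be the least even integer with $(19/18)^\ell\ge3\rho$, and let

$$\nu=\big\lfloor\tfrac12(n/48)^{1/(12\ell)}\big\rfloor.$$

Then $\ell=\Theta((\log n)^\beta)$ and $\log\nu=\Theta((\log n)^{1-\beta})$. By (12), $\log\Xi(\nu)$ is at least a constant times $(\log n)^{2-2\beta}/\log\log n$. This dominates $\log n$ because $\beta<1/2$. Proposition 5.1 completes the proof. ∎

**Remark 5.** Suppose that the compensator orders, and the number of constraints in the prior set of the Alternatives program, are polynomial in $n$. On these records, both hierarchies then have size $n^{O(d)}$ at degree $d$. Taking $\beta=0$ shows that constant conservatism requires $d$ at least of order $\log n/\log\log n$.

**Remark 6.** Proposition 5.1 transfers any improvement of (12). A bound $\Xi(\nu)\ge\exp(\nu^{c})$ gives size $\exp(n^{c'})$ for each fixed $\rho$, with $c'>0$ depending on $\rho$. Lower bounds of this strength for constraint satisfaction problems appear in the preprint of Kothari and Lin (2026). Theorem 5.2 does not rely on them.

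## 6 Example

The following chain block can be checked by hand. Take $n=2$, $\theta^0=(2,1,1)$ and $\epsilon_u=\epsilon_y=1$. The links $(0,2),(1,2),(0,2),(1,2)$ select the times $0,2,3,5,6$. With $x=a_1/a_2^2$, the multipliers include $\mu_0=1$, $\mu_2=x$ and $\mu_4=x^2$. Table 1 lists the block, whose other samples are zero.

**Table 1.** A block encoding $(x-2)^2\ge r^2$.

| $t$ | $-2$ | $-1$ | $0$ | $1$ | $2$ | $3$ | $4$ | $5$ | $6$ |
|---|---|---|---|---|---|---|---|---|---|
| $\hat y_t$ | 1 | 1 | 0 | 0 | 1 | 0 | 0 | 1 | 1 |
| $\hat v_t$ | 0 | 0 | $-1+\tau(4-r^2)$ | 0 | 1 | $-1-4\tau$ | 0 | 1 | $-1+\tau$ |

For small $\tau>0$, Lemma 3.2 gives $g=\tau b\,((x-2)^2-r^2)$. The block thus removes from $\Omega$ exactly the strip $|a_1/a_2^2-2|<r$, however small $r>0$ is.

At $\theta^0$, identity (5) is

$$y_{-2}+2y_{-1}+3y_2+6y_5+4y_6=v_0-v_2+2v_3-2v_5+4v_6 .$$

The noise bounds make the left side nonnegative and the right side at most $-\tau r^2$. This confirms that $\theta^0$ is excluded.

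## 7 Conclusion

Near a generic ARX plant with one input lag, an EIV record can impose arbitrary polynomial inequalities on all but two of the parameters. For high plant orders and compensator orders satisfying A3, the hierarchies of Miller et al. (2022) therefore cannot be replaced by an exact LMI, even after discarding a null set of records. Nor can they be replaced, on all records, by a polynomial-size LMI with bounded conservatism.

The lower bounds concern descriptions of the compensator set in its own coefficients. They do not exclude nonlinear changes of variables or fast methods for finding a single compensator, and they do not say that the bad records are typical. Open questions include the least plant order at which exact LMIs fail, and whether universality holds near generic plants with several input lags.

## References

Alefeld, G., Kreinovich, V., and Mayer, G. (1998). The shape of the solution set for systems of interval linear equations with dependent coefficients. *Mathematische Nachrichten*, 192.

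arXiv:2612.42821. When can a control problem be turned into an LMI? Algebraic and topological obstructions to convexification. Preprint.

Bisoffi, A., Li, L., De Persis, C., and Monshizadeh, N. (2024). Controller synthesis for input-state data with measurement errors. arXiv:2402.04157.

Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Bodirsky, M., Kummer, M., and Thom, A. (2022). Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312; published in *Journal of the European Mathematical Society*.

Casini, M., Garulli, A., and Vicino, A. (2014). Feasible parameter set approximation for linear models with bounded uncertain regressors. *IEEE Transactions on Automatic Control*, 59.

Cerone, V. (1993). Feasible parameter set for linear models with bounded errors in all variables. *Automatica*, 29.

Cerone, V., Piga, D., and Regruto, D. (2012). Set-membership error-in-variables identification through convex relaxation techniques. *IEEE Transactions on Automatic Control*, 57.

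Cheng, Y., Sznaier, M., and Lagoa, C. (2015). Robust superstabilizing controller design from open-loop experimental input/output data. *IFAC-PapersOnLine*, 48.

Fawzi, H. (2021). The set of separable states has no finite semidefinite representation except in dimension 3×2. *Communications in Mathematical Physics*, 386.

Gouveia, J., Parrilo, P. A., and Thomas, R. R. (2013). Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38.

Kothari, P. K., and Lin, A. D. (2026). Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.

Lee, J. R., Raghavendra, P., and Steurer, D. (2015). Lower bounds on the size of semidefinite programming relaxations. *Proceedings of STOC*; arXiv:1411.6317.

Miller, J., Dai, T., and Sznaier, M. (2022). Superstabilizing control of discrete-time ARX models under error in variables. arXiv:2210.14893.

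Polyak, B. T., and Halpern, M. E. (2001). Optimal design for discrete-time linear systems via new performance index. *International Journal of Adaptive Control and Signal Processing*, 15.

Scheiderer, C. (2018). Spectrahedral shadows. *SIAM Journal on Applied Algebra and Geometry*, 2; arXiv:1612.07048.

van Waarde, H. J., Camlibel, M. K., and Mesbahi, M. (2022). From noisy data to feedback controllers: nonconservative design via a matrix S-lemma. *IEEE Transactions on Automatic Control*, 67.

Veres, S. M., and Norton, J. P. (1991). Parameter-bounding algorithms for linear errors in variables models. *IFAC/IFORS Symposium on Identification and System Parameter Estimation*.
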